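\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\ust}{^{\star}}
\newcommand{\te}{\theta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{trace}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Linear Dependence Approach to the Regret of\\ Reward-Biased Adaptive Control of Linear Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adaptive control of a stochastic linear system with quadratic costs when no stabilizing controller is known. Mete, Singh and Kumar \cite{msk} showed that their Augmented RBMLE-UCB algorithm has regret $\tilde{\mathcal O}(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$. Their proof imports the analysis of Abbasi-Yadkori and Szepesv\'ari \cite{as}, whose hardest step is a bound on the state. We give a short, self-contained proof, in which the state bound follows from one linear relation among $n+m+1$ vectors in $\mathbb R^{n+m}$. The resulting regret bound is $\mathcal O(\sqrt T\log^{3/2}(3T/\delta))$, so the power of the logarithm no longer grows with the dimension. With a short further argument we also obtain $\tilde{\mathcal O}(\sqrt T)$ regret for the standard, unaugmented RBMLE, which was left open in \cite{msk}.
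\end{abstract}

\section{Introduction}
Let a state $x_t\in\mathbb R^n$ evolve as $x_{t+1}=A\ust x_t+B\ust u_t+w_{t+1}$ under inputs $u_t\in\mathbb R^m$ and noise $w_t$. The parameter $\te\ust=(A\ust,B\ust)^\top$ is hidden from the controller, which is judged by its regret
\[
R(T):=\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-T\,J\ust(\te\ust).
\]
Here $J\ust(\te)$ is the optimal average cost of the model $\te$.

The Reward-Biased Maximum Likelihood Estimate (RBMLE) of Kumar and Becker \cite{kb} picks the model that minimizes the fitting error plus a multiple of $J\ust(\te)$, and applies that model's optimal feedback. The Augmented RBMLE-UCB algorithm (ARBMLE) of \cite{msk} restricts the minimization to a confidence set. The main theorem of that paper, its Theorem 4.1, bounds the regret of ARBMLE by $\tilde{\mathcal O}(\sqrt{T\log(1/\delta)})$. The difficulty is that a feedback designed for the wrong model may destabilize the true system.

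\subsection{The Contributions}
\begin{enumerate}
\item We prove in two paragraphs that, on every sample path, the state is at most a constant times the noise level plus the error of the current model on \emph{past} data (Lemma~\ref{lem:state}). This replaces the subspace construction of \cite{as}.
\item We give a complete proof of the theorem of \cite{msk}, for the same algorithm and under the same assumptions, with a smaller logarithmic factor (Theorem~\ref{thm:main}). It needs neither the elliptical potential lemma nor any truncation of martingales. Beyond textbook facts about the Riccati equation, the only result we quote is Ville's inequality.
\item As a by-product, we show that the confidence constraint can be dropped (Theorem~\ref{thm:rbmle}). The proof of Theorem~\ref{thm:main} does not use this extension.
\end{enumerate}

\subsection{Previous Works}
Stability and average-cost optimality of RBMLE over compact sets of linear quadratic (LQ) models were established by Campi and Kumar \cite{ck}. Building on their technique, \cite{as} proved $\tilde{\mathcal O}(\sqrt T)$ regret for the optimistic algorithm OFULQ. There the state is bounded by building a chain of subspaces from the estimation errors and estimating the projections of the regressors on them. This shows that the prediction error is small at all but $n+m$ times. The proof in \cite{msk} takes this state bound, the confidence set and the treatment of three regret terms from \cite{as}, and adds a bound on a fourth term caused by the bias. We know of no other proof of their theorem. Other analyses of optimistic LQ control start from a stabilizing controller or an accurate estimate \cite{ckm,al,bartos}, or inject exploratory noise \cite{lale}.

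Several of our ingredients are borrowed. The plan of discarding $n+m$ exceptional times comes from \cite{ck,as}. What is new is its derivation, together with the linear form in which we use it. The regret decomposition is a rearrangement of the one in \cite{as,msk}, and the bias term is handled as in \cite{msk}. Lemma~\ref{lem:conf} is the method of mixtures, as in \cite{aps}. Isolating the largest coefficient of a rescaled linear relation is the device behind Gershgorin's theorem \cite[Section 6.1]{hj}. Ho and Doyle \cite{hd} also pass from a count of bad steps to a state bound through a function $\max(\|x\|,H)$. They treat a different controller for fully actuated systems and count by a packing argument. Finally, Appendix~\ref{app:rbmle} offsets estimation error against bias by completing a square, as is done for other reward-biased methods in \cite{zhang,mex}.

\subsection{The Linear Dependence Approach}
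The feedback in use contracts the state of the model in use. So a large state can grow only when that model predicts the next state badly. The model does, however, fit all \emph{earlier} regressors $z_s=(x_s^\top,u_s^\top)^\top$. Any $n+m+1$ regressors are linearly dependent. Weighting them geometrically shows that one of them is a combination of the earlier ones, with bounded coefficients, and of the later ones, with tiny coefficients. The prediction made at that regressor is therefore good. Hence at most $n+m$ predictions are bad, and each enlarges the state by at most a constant factor.

\section{Problem Formulation}
Put $d:=n+m$ and write the system as $x_{t+1}={\te\ust}^{\top}z_t+w_{t+1}$ for $t\ge0$, with $x_0$ fixed. The matrices $Q\succeq0$ and $R\succ0$ are known. Let $\mathcal F_t$ be the history up to time $t$, and let $\E_t:=\E[\,\cdot\mid\mathcal F_t]$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The three assumptions below are those of \cite{msk}, except that we allow $\cS$ to be any subset of the parameter set used there.

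\begin{assumption}\label{as:par}
The true parameter lies in a known set $\cS$. Every $\te=(A,B)^\top\in\cS$ has $\|\te\|_F\le c$, $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable, where $c>0$ is known.
\end{assumption}

\begin{assumption}\label{as:noise}
$\E_t w_{t+1}=0$ and $\E_t w_{t+1}w_{t+1}^\top=I_n$. For some $L>0$, each coordinate satisfies $\E_t\exp(\gamma w_{t+1,j})\le\exp(\gamma^2L^2/2)$ for all real $\gamma$.
\end{assumption}

With $\sigma^2:=nL^2$, it follows that for every $\mathcal F_t$-measurable $v\in\mathbb R^n$,
\begin{equation}\label{eq:subg}
\E_t\exp(v^\top w_{t+1})\le\exp(\sigma^2\|v\|^2/2),
\qquad
\E_t\exp\big(\|w_{t+1}\|^2/(4\sigma^2)\big)\le2^{n/2}.
\end{equation}
The first bound is H\"older's inequality over the $n$ coordinates. The second is the average of the first over $v\sim\mathcal N(0,I_n/(2\sigma^2))$.

\subsection{Controller Design for a Known System}
For $\te=(A,B)^\top\in\cS$, let $P=P(\te)\succeq0$ solve the Riccati equation, and let $K=K(\te):=-(B^\top PB+R)^{-1}B^\top PA$ be the optimal gain. We use only the standard identities \cite{kv}
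\begin{equation}\label{eq:ric}
P=Q+K^\top RK+(A+BK)^\top P(A+BK),\qquad J\ust(\te)=\tr P .
\end{equation}

\begin{assumption}\label{as:rho}
$\rho:=\sup_{\te\in\cS}\|A+BK(\te)\|<1$ and $c_0:=\sup_{\te\in\cS}\|K(\te)\|<\infty$.
\end{assumption}

Taking norms in \eqref{eq:ric} gives $\|P(\te)\|\le D:=1+(\|Q\|+c_0^2\|R\|)/(1-\rho^2)$. All controllers below have the form $u_t=K(\te_t)x_t$, with $\te_t\in\cS$ an $\mathcal F_t$-measurable model. Hence, with $\eta:=1+c\sqrt{1+c_0^2}$,
\begin{equation}\label{eq:eta}
\|\te^\top z_t\|\le(\eta-1)\|x_t\|\qquad\text{for all }\te\in\cS .
\end{equation}
Throughout, $f\lesssim g$ means $f\le Cg$. The constant $C$ depends only on $n,m,Q,R,c,L,\rho,c_0,x_0$ and the tuning constants $\lambda,\alpha_0$ introduced below, and never on $T$ or $\delta$.

\subsection{Construction of the Confidence Set}
Fix $\lambda>0$ and $\delta\in(0,1)$, and define
\[
V_t(\te):=\lambda\|\te\|_F^2+\sum_{s<t}\|x_{s+1}-\te^\top z_s\|^2,\qquad
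Z_t:=\lambda I_d+\sum_{s<t}z_sz_s^\top,\qquad
\Lambda_t:=\log\frac{\det Z_t}{\det Z_0}.
\]
Parameters are measured in the norm
\begin{equation}\label{eq:norm}
\|\te\|_t^2:=\tr(\te^\top Z_t\te)=\lambda\|\te\|_F^2+\sum_{s<t}\|\te^\top z_s\|^2 .
\end{equation}
The least-squares estimate $\hat\te_t$ minimizes the quadratic $V_t$ over $\mathbb R^{d\times n}$, so
\begin{equation}\label{eq:square}
V_t(\te)=V_t(\hat\te_t)+\|\te-\hat\te_t\|_t^2 .
\end{equation}
The confidence set is
\[
\cC_t:=\{\te:\|\te-\hat\te_t\|_t^2\le\beta_t\},\qquad
\beta_t:=\Big(nL\sqrt{\Lambda_t+2\log(1/\delta)}+\sqrt\lambda\,c\Big)^2 .
\]

\begin{lemma}\label{lem:conf}
Let $\cE_1$ be the event that $\|\te\ust-\hat\te_t\|_t^2\le\beta_t$ for $t=0$ and for every $t$ with $\Lambda_t\ge\log2$. Then $\mathbb P(\cE_1)\ge1-p\delta$, where $p:=\exp(-c\sqrt{\lambda\log2}/L)<1$.
\end{lemma}

\begin{proof}
Fix $\te$. From time $t$ to $t+1$, the difference $V_t(\te\ust)-V_t(\te)$ changes by $2v^\top w_{t+1}-\|v\|^2$, where $v=(\te-\te\ust)^\top z_t$. By \eqref{eq:subg}, $\exp\{(V_t(\te\ust)-V_t(\te))/(2\sigma^2)\}$ is a supermartingale. So is its integral over $\te\in\mathbb R^{d\times n}$. By \eqref{eq:square}, this Gaussian integral is a constant multiple of
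\[
M_t:=\exp\big\{\|\te\ust-\hat\te_t\|_t^2/(2\sigma^2)-n\Lambda_t/2\big\}.
\]
Since $\hat\te_0=0$, we have $\|\te\ust-\hat\te_0\|_0^2\le\lambda c^2\le\beta_0$. Ville's inequality \cite{ville} states that a nonnegative supermartingale satisfies $\mathbb P(\sup_tM_t\ge a)\le\E M_0/a$ for all $a>0$. Thus, with probability at least $1-p\delta$, for all $t$,
\[
\|\te\ust-\hat\te_t\|_t^2\le\lambda c^2+n^2L^2\Lambda_t+2nL^2\log(1/\delta)+2nLc\sqrt{\lambda\log2}.
\]
Expanding the square in $\beta_t$ shows that the right side is at most $\beta_t$ when $\Lambda_t\ge\log2$.
\end{proof}

\subsection{Bound on the State}
Let $\Delta_t:=\te\ust-\te_t$, and let $e_t:=\Delta_t^\top z_t$ be the prediction error. Set
\[
X:=\max_{0\le t\le T}\|x_t\|,\qquad
W:=\max(\|x_0\|,\|w_1\|,\dots,\|w_T\|),\qquad
b:=\max_{0\le t\le T}\|\Delta_t\|_t .
\]
We have $x_{t+1}=\te_t^\top z_t+e_t+w_{t+1}$, and $\|\te_t^\top z_t\|\le\rho\|x_t\|$ by Assumption~\ref{as:rho}. Therefore
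\begin{equation}\label{eq:step}
\|x_{t+1}\|\le\rho\|x_t\|+\|e_t\|+W\qquad(t<T).
\end{equation}

\begin{lemma}\label{lem:state}
For any choice of the models $\te_t\in\cS$, on every sample path, $X\lesssim W+b$.
\end{lemma}

\begin{proof}
Let $\epsilon:=(1-\rho)/(4d\eta^{d+1})<1$. Call a time $t\le T$ \emph{bad} if $\|e_t\|>h:=d(\epsilon^{-d}b+2\epsilon\eta X)$. Take any $d+1$ times $s_0<\dots<s_d\le T$. The vectors $\epsilon^jz_{s_j}\in\mathbb R^d$ satisfy a nontrivial relation $\sum_j\gamma_j\epsilon^jz_{s_j}=0$. Dividing by a coefficient of largest modulus, we may assume that $\gamma_i=1$ for some $i$ and that all $|\gamma_j|\le1$. Now apply $\epsilon^{-i}\Delta_{s_i}^\top$ to the relation. The norm of $\Delta_{s_i}^\top z_{s_j}$ is at most $b$ for $j<i$ by \eqref{eq:norm}, and at most $2\eta X$ for $j>i$ by \eqref{eq:eta}. Hence
\[
\|e_{s_i}\|\le\sum_{j<i}\epsilon^{j-i}\,b+\sum_{j>i}\epsilon^{j-i}\,2\eta X\le h .
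\]
So $s_i$ is not bad, and there are at most $d$ bad times.

Put $H:=(W+h)/(1-\rho)$ and $\mu_t:=\max(\|x_t\|,H)$, so that $\mu_0=H$. If $t<T$ is not bad, then \eqref{eq:step} gives $\|x_{t+1}\|\le\rho\mu_t+(1-\rho)H$, so $\mu_{t+1}\le\mu_t$. If it is bad, then \eqref{eq:eta} gives $\|x_{t+1}\|\le(\eta-1)\|x_t\|+W$, so $\mu_{t+1}\le\eta\mu_t$. Therefore
\[
X\le\eta^dH=\frac{\eta^d}{1-\rho}\big(W+d\epsilon^{-d}b\big)+\frac X2 ,
\]
and subtracting $X/2$ proves the lemma.
\end{proof}

\section{The Augmented RBMLE-UCB Algorithm}
The algorithm of \cite{msk} runs in episodes. The first starts at $t_0=0$, and $t_{k+1}$ is the first time $t$ at which $\det Z_t>2\det Z_{t_k}$. For $t_k\le t<t_{k+1}$ it applies $u_t=K(\te_t)x_t$, where
\begin{equation}\label{eq:alg}
\te_t=\te_{t_k}\in\operatorname*{arg\,min}_{\te\in\cS\cap\cC_{t_k}}\big\{V_{t_k}(\te)+\alpha J\ust(\te)\big\},
\qquad\alpha:=\alpha_0\sqrt T,\quad\alpha_0>0 .
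\end{equation}
As in \cite{msk}, the definition presumes that a minimizer can be selected. If the feasible set is empty, which does not happen on $\cE_1$, any member of $\cS$ may be used.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:par}--\ref{as:rho} hold, and let $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, ARBMLE satisfies
\[
R(T)\lesssim\sqrt T\,\log^{3/2}(3T/\delta).
\]
In particular, $R(T)=\tilde{\mathcal O}\big(\sqrt{T\log(1/\delta)}\big)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}\label{thm:rbmle}
In the same setting, let the minimum in \eqref{eq:alg} be taken over all of $\cS$ (the standard RBMLE). With probability at least $1-\delta$, $R(T)\lesssim\sqrt T\log^2(3T/\delta)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rbmle}.
\end{proof}

\begin{remark}
As in \cite{msk}, $\tilde{\mathcal O}$ hides problem constants and powers of $\log(T/\delta)$. The explicit bound there carries a factor of order at least $\log^{2(d+1)}(T/\delta)$, so Theorem~\ref{thm:main} is sharper. Some power of $\log(1/\delta)$ has to be hidden: for Gaussian noise and $Q\succ0$, the $(1-\delta)$-quantile of $R(1)$ already grows at least like $\log(1/\delta)$.
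\end{remark}

\begin{remark}
We have corrected three misprints of \cite{msk} to agree with \cite{as}. In $\beta_t$, $\det Z_t$ is divided by $\det(\lambda I)$. The bound on $\tr(\te^\top\te)$ is $c^2$, as in \cite[Appendix C]{msk}. The sum in $Z_t$ ends at $t-1$, as in \cite[Algorithm 1]{msk}.

The text of \cite{msk} also centers $\cC_t$ at the minimizer of $V_t$ over its set $\cS$, which consists of all parameters allowed by Assumption~\ref{as:par}. Our proof covers this variant too. For that $\cS$, Assumption~\ref{as:rho} forces $c<1$: otherwise take $B=0$ and $A=\mathrm{diag}(a,0,\dots,0)$ with $a\uparrow1$. Every $A$ is then stable, so $\cS$ is a closed ball. The new center is the $\|\cdot\|_t$-projection of $\hat\te_t$ on this convex set, so it is no farther from $\te\ust$ than $\hat\te_t$ is. All we use about $\cC_{t_k}$ is its radius and that it contains $\te\ust$ on $\cE_1$.
\end{remark}

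\section{Concluding Remarks}
Under Assumption~\ref{as:rho}, any certainty-equivalent controller whose models fit the past keeps the state bounded, for a reason of linear algebra alone. Because the bound is linear in $b$, it also tolerates the looser fit, $b$ of order $T^{1/4}$, that the bias guarantees without a confidence constraint.

Two questions remain. The constant in Lemma~\ref{lem:state} is exponential in $d^2$, and we do not know the best dependence on $d$. We also do not know whether the two theorems survive when the operator norm in Assumption~\ref{as:rho} is replaced by the spectral radius.

\appendix
\section{Regret Analysis}
Put $\ell:=\log(3T/\delta)\ge1$ and $\delta':=(1-p)\delta/2$, so that $\log(T/\delta')\lesssim\ell$. By \eqref{eq:subg}, Markov's inequality and a union bound, $W^2\lesssim\ell$ on an event $\cE_2$ of probability at least $1-\delta'$.

Let $N\le T+1$ be the number of episodes begun by time $T$, and let $I_k$ be the part of episode $k$ that lies in $\{1,\dots,T\}$. We ignore $I_0$ if it is empty. The doubling rule has two consequences. First, $\Lambda_{t_k}\ge k\log2$. Thus the inequality defining $\cE_1$ applies at every $t_k$. Moreover, since $\Lambda_T\le d\log(1+(1+c_0^2)TX^2/\lambda)$,
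\begin{equation}\label{eq:count}
N+\beta_T\lesssim\ell+\log(1+X).
\end{equation}
Second, for $t$ in episode $k$, the eigenvalues of $Z_{t_k}^{-1/2}Z_tZ_{t_k}^{-1/2}$ are at least $1$ and have product at most $2$. So $Z_t\preceq2Z_{t_k}$, and
\begin{equation}\label{eq:double}
\|\Delta_t\|_t^2\le2\|\Delta_{t_k}\|_{t_k}^2 .
\end{equation}

Write $P_t:=P(\te_t)$, $f_t(x):=x^\top P_tx$, $y_t:={\te\ust}^\top z_t$ and $q_t:=f_t(w_{t+1})-\tr P_t$. Unmarked sums run over $1\le t\le T$.

\begin{lemma}\label{lem:dec}
$R(T)=R_1+R_2+R_3+R_4$, where
\begin{align*}
R_1&:=\sum\big(2y_t^\top P_tw_{t+1}+q_t\big),&
R_2&:=\sum\big(f_t(x_t)-f_t(x_{t+1})\big),\\
R_3&:=\sum\big(f_t(y_t)-f_t(y_t-e_t)\big),&
R_4&:=\sum\big(J\ust(\te_t)-J\ust(\te\ust)\big).
\end{align*}
\end{lemma}
\begin{proof}
Since $\te_t^\top z_t=y_t-e_t$, \eqref{eq:ric} shows that the cost at time $t$ is $f_t(x_t)-f_t(y_t-e_t)$. Add and subtract $f_t(x_{t+1})=f_t(y_t)+2y_t^\top P_tw_{t+1}+q_t+J\ust(\te_t)$.
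\end{proof}

\begin{lemma}\label{lem:r1}
On an event $\cE_3$ of probability at least $1-\delta'$, $R_1\lesssim\sqrt T\,\ell+T^{-1/2}\sum\|x_t\|^2$.
\end{lemma}
\begin{proof}
Let $\nu:=1/(4\sigma^2D)$ and $r:=T^{-1/2}\le1$. We have $\E_tq_t=0$ and $|q_t|\le D(\|w_{t+1}\|^2+n)$, so $\E_t\exp|\nu q_t|\lesssim1$ by \eqref{eq:subg}. The inequality $\exp(ra)\le1+ra+r^2\exp|a|$ then gives $\E_t\exp(r\nu q_t)\le\exp(Cr^2)$. By \eqref{eq:subg} and \eqref{eq:eta}, also $\E_t\exp(2r\nu y_t^\top P_tw_{t+1})\le\exp(Cr^2\|x_t\|^2)$. Combining the two by Cauchy--Schwarz and conditioning successively,
\[
\E\exp\Big\{\tfrac12r\nu R_1-Cr^2\sum(1+\|x_t\|^2)\Big\}\le1 .
\]
By Markov's inequality, the exponent is at most $\log(1/\delta')$ with probability at least $1-\delta'$.
\end{proof}

\begin{lemma}\label{lem:r23}
On every sample path, $R_2\le NDX^2$ and $R_3\lesssim X\sqrt{TN(b^2+X^2)}$.
\end{lemma}
\begin{proof}
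On $I_k$ the function $f_t\ge0$ does not change, so that part of $R_2$ telescopes to at most $DX^2$. The matrix $\Delta_t$ does not change either. If $t'$ is the last time in $I_k$, then \eqref{eq:norm} and \eqref{eq:eta} give
\begin{equation}\label{eq:episode}
\sum_{t\in I_k\setminus\{t'\}}\|e_t\|^2\le\|\Delta_{t'}\|_{t'}^2\le b^2,\qquad\|e_{t'}\|\le2\eta X .
\end{equation}
Thus $\sum\|e_t\|^2\lesssim N(b^2+X^2)$. The bound on $R_3$ follows by Cauchy--Schwarz from
\begin{equation}\label{eq:lip}
f_t(y_t)-f_t(y_t-e_t)\le2y_t^\top P_te_t\le2D\eta\|x_t\|\|e_t\| ,
\end{equation}
because $\|x_t\|\le X$.
\end{proof}

\begin{lemma}\label{lem:r4}
On $\cE_1$, $R_4\le T\beta_T/\alpha$.
\end{lemma}
\begin{proof}
On $\cE_1$ the true parameter is feasible in \eqref{eq:alg}. Comparing it with $\te_{t_k}$ and using \eqref{eq:square},
\begin{equation}\label{eq:bias}
\alpha\big(J\ust(\te_{t_k})-J\ust(\te\ust)\big)\le V_{t_k}(\te\ust)-V_{t_k}(\te_{t_k})\le\beta_T-\|\te_{t_k}-\hat\te_{t_k}\|_{t_k}^2
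\end{equation}
for $t_k\le T$. So each term of $R_4$ is at most $\beta_T/\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
We work on $\cE_1\cap\cE_2\cap\cE_3$, which has probability at least $1-p\delta-2\delta'=1-\delta$. Both $\te\ust$ and $\te_{t_k}$ lie in $\cC_{t_k}$, so $b^2\le8\beta_T$ by \eqref{eq:double}. Lemma~\ref{lem:state} and \eqref{eq:count} give
\[
X^2\lesssim W^2+\beta_T\lesssim\ell+X,\qquad\text{and hence}\qquad X^2\lesssim\ell .
\]
By \eqref{eq:count} again, $N$, $\beta_T$ and $b^2$ are all $\lesssim\ell$. Since $1\le N\le2T$, Lemmas \ref{lem:dec}--\ref{lem:r4} yield
\[
R(T)\lesssim\sqrt T\,\ell+N\ell+\ell\sqrt{TN}+\sqrt T\,\ell\lesssim\ell\sqrt{TN}\lesssim\sqrt T\,\ell^{3/2}.\qedhere
\]
\end{proof}

\section{Regret of the Standard RBMLE}\label{app:rbmle}
\begin{proof}[Proof of Theorem \ref{thm:rbmle}]
The constraint $\te_{t_k}\in\cC_{t_k}$ was used only in Appendix~\ref{app:main}, to bound $b$. All lemmas and numbered inequalities therefore remain valid, and we again work on $\cE_1\cap\cE_2\cap\cE_3$. Put $a_k:=\|\Delta_{t_k}\|_{t_k}$, $\tau_k:=|I_k|$ and $G:=\sqrt T+\ell$. Since $a_k^2\le2\beta_T+2\|\te_{t_k}-\hat\te_{t_k}\|_{t_k}^2$, inequality \eqref{eq:bias} gives
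\begin{equation}\label{eq:gain}
\alpha\big(J\ust(\te_{t_k})-J\ust(\te\ust)\big)\le2\beta_T-a_k^2/2 .
\end{equation}
The left side is at least $-\alpha nD$, so $b^2\le2\max_ka_k^2\lesssim\sqrt T+\beta_T$. Lemma~\ref{lem:state} and \eqref{eq:count} now give $X^2\lesssim G+X$. It follows that
\[
X^2\lesssim G,\qquad N+\beta_T\lesssim\ell,\qquad a_k^2\le b^2\lesssim G .
\]

By \eqref{eq:step} and convexity, $\|x_{t+1}\|^2\le\rho\|x_t\|^2+(\|e_t\|+W)^2/(1-\rho)$. Summing over all but the last time of $I_k$ and using \eqref{eq:episode},
\begin{equation}\label{eq:energy}
\sum_{t\in I_k}\|x_t\|^2\lesssim X^2+b^2+\tau_kW^2\lesssim G+\tau_k\ell .
\end{equation}
Lemmas \ref{lem:r1} and \ref{lem:r23} then give $R_1+R_2\lesssim\sqrt T\,\ell+NG\lesssim\sqrt T\,\ell^2$.

By \eqref{eq:episode} and \eqref{eq:lip}, the last time of $I_k$ contributes $\lesssim X^2$ to $R_3$. Over the other times of $I_k$, the squares $\|e_t\|^2$ add up to at most $2a_k^2$, by \eqref{eq:episode} and \eqref{eq:double}. By Cauchy--Schwarz and \eqref{eq:energy}, these times contribute $\lesssim a_k\sqrt{G+\tau_k\ell}\lesssim G+a_k\sqrt{\tau_k\ell}$. Together with \eqref{eq:gain}, the contribution of $I_k$ to $R_3+R_4$ is at most
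\[
CG+\Big(Ca_k\sqrt{\tau_k\ell}-\frac{\tau_ka_k^2}{2\alpha}\Big)+\frac{2\tau_k\beta_T}{\alpha}
\le CG+\frac{C^2\alpha\ell}{2}+\frac{2\tau_k\beta_T}{\alpha},
\]
where we maximized the bracket over $a_k\sqrt{\tau_k}$. Summing over the episodes gives $R_3+R_4\lesssim N(G+\alpha\ell)+T\ell/\alpha\lesssim\sqrt T\,\ell^2$.
\end{proof}

\end{document}
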